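# Attractive Binary Models of Bounded Strength Have Tractable Directed Approximations with Arbitrarily Small Error per Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured mean field methods replace an intractable distribution $P$ by a tractable distribution $Q$, and leave open which structure $Q$ should have. We treat this question for attractive (log-supermodular) distributions on $n$ binary variables. Suppose that changing one variable changes $\log P$ by at most $B$. We show that for every $\varepsilon>0$ there is a Bayesian network $Q$ on the same variables with Kullback-Leibler divergence $D(Q,P)\le\varepsilon n$, in which every node has at most $K=\exp\tilde O(B^2/\varepsilon^2)$ ancestors. The number $K$ does not depend on $n$ or on the graph of $P$, and no decay of correlations is assumed. For fixed $B$ and $\varepsilon$, the entropy and the small marginals of $Q$ are exactly and efficiently computable, and a randomised polynomial-time algorithm finds a network that attains this error in expectation. The proof rests on a decomposition that holds for every attractive binary distribution. We also show that $K$ must grow exponentially in a power of $1/\varepsilon$, and that the result fails for junction trees and for non-attractive targets.

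## 1 INTRODUCTION

A graphical model specifies a distribution on many variables through local interactions. The junction tree algorithm computes its marginals exactly, at a cost exponential in the treewidth. Since even graphs of degree three can have treewidth proportional to their size, large models have to be treated approximately.

Variational methods do this by fitting a tractable distribution $Q$ to the target $P$. The fit gives a lower bound on the logarithm of the normalisation constant, and the gap in this bound is the Kullback-Leibler (KL) divergence $D(Q,P)$. In the mean field approximation, $Q$ is fully factorised. Its error per variable tends to zero for models with dense, weak interactions (Basak and Mukherjee, 2017; Eldan, 2018; Jain et al., 2019). For sparse models it generally does not.

Richer structures were introduced to reduce this error (Saul and Jordan, 1996; Barber and Wiegerinck, 1999; Xing et al., 2003; Bouchard-Côté and Jordan, 2009). Wiegerinck (2000) gave a common treatment of undirected, directed and junction tree approximations. He called $Q$ tractable if its small marginals can be computed, and he left open how to find structures that are both accurate and efficient. If the graph can be cut into small pieces by deleting few edges, the pieces give an answer (Jung and Shah, 2007). On general graphs with strong interactions, it is not clear that a good structure exists at all.

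We study this question for attractive targets. These include Boltzmann machines with nonnegative weights and biases of either sign, as well as the higher-order models used in image segmentation. Approximating their normalisation constant is at least as hard as approximately counting independent sets in bipartite graphs (Goldberg and Jerrum, 2007). The Bethe approximation gives a lower bound on it when all potentials are attractive (Ruozzi, 2012), and factorised upper bounds can be optimised efficiently (Djolonga and Krause, 2015). Neither comes with an arbitrarily small error per variable. Recently, Liu and Yin (2026) gave sampling and counting algorithms with running time $\exp\tilde O(n^{1/3})$. We do not improve that running time. Our subject is the existence of an explicit tractable $Q$.

We show that directed structures with boundedly many ancestors per node suffice, provided that a single variable has a bounded effect on $\log P$. Such networks are tractable even when their treewidth is proportional to $n$. To our knowledge, no tractable family was previously known to reach an arbitrarily small error per variable on all these targets.

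In section 2 we define the framework and state the approximation theorems. In section 3 we show how to remove auxiliary variables from an approximation, and in section 4 we construct the approximation. In section 5 we find the structure in polynomial time. Section 6 concerns marginals. In section 7 we prove three lower bounds.

## 2 VARIATIONAL FRAMEWORK

### 2.1 TARGET DISTRIBUTIONS

We consider distributions $P$ on $\{0,1\}^n$. We write $|x-y|$ for the Hamming distance, $H$ for entropy and $h$ for the binary entropy function. Logarithms are natural.

A nonnegative function $P$ is *attractive* if
$$P(x\vee y)\,P(x\wedge y)\ge P(x)\,P(y)\qquad\text{for all }x,y.$$
We use three standard facts (Fortuin et al., 1971; Karlin and Rinott, 1980).

- **(A1)** Products, marginals and conditionals of attractive functions are attractive.
- **(A2)** Under an attractive distribution, increasing functions have nonnegative covariance.
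- **(A3)** If $P$ is attractive and positive, then $P(x_v=1\mid x_S)$ is increasing in $x_S$.

For positive $P$ we write $P(x)=e^{f(x)}/Z$. Let $\partial_vf(x)$ be the change in $f$ when $x_v$ goes from 0 to 1. Then $P$ is attractive exactly when every $\partial_vf$ is increasing. We say that $P$ has *strength* at most $B$ if $|\partial_vf(x)|\le B$ for all $v$ and $x$.

An example is the Boltzmann machine
$$f(x)=\sum_{u<v}w_{uv}x_ux_v+\sum_vb_vx_v,\qquad w_{uv}\ge0. \tag{1}$$
Its strength is at most $\max_v(|b_v|+\sum_uw_{uv})$. In general we do not assume that $f$ has any factorisation.

### 2.2 APPROXIMATING DISTRIBUTIONS

Let $Q(x)=\prod_vQ(x_v\mid x_{\pi_v})$ be a Bayesian network on the variables of $P$, without hidden nodes. Let $A_v$ consist of $v$ and all its ancestors. We call $Q$ *$K$-local* if $|A_v|\le K$ for every $v$. For $K=1$ this is the mean field family, and for $K=n$ it contains every distribution.

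A marginal on $r$ variables involves only their ancestral sets, so it can be computed exactly in time $2^{O(rK)}$. Hence $H(Q)$ is computable in time $n2^{O(K)}$. If $f$ is a sum of potentials on small clusters, the whole variational bound
$$\mathbb E_Qf+H(Q)=\log Z-D(Q,P),\qquad D(Q,P)=\mathbb E_Q\log\frac QP,$$
can be evaluated exactly. These networks are therefore tractable directed approximations in the sense of Wiegerinck (2000, sections 2.2 and 5).

### 2.3 VARIATIONAL ACCURACY

Our first result requires no bound on the strength, and it allows $P$ to have zeros.

**Theorem 1.** *Let $P$ be any attractive distribution on $\{0,1\}^n$, and let $L\ge3$ be an integer. There is a random $L^{6L^2}$-local network $Q$ with*
$$\mathbb E\,H(Q)\ge H(P)-\frac nL,$$
*such that $x\sim P$ can be coupled with a sample $y$ of the mixture $\mathbb EQ$ so that*
$$\mathbb E|x-y|\le\frac{10\,n\log L}{L}.$$

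Every distribution is a mixture of point masses. The content of the theorem is that local components can carry almost all of the entropy. We prove it in sections 3 and 4. It gives our main result.

**Theorem 2.** *Let $P$ be attractive with strength at most $B$. For every integer $L\ge3$ there is an $L^{6L^2}$-local network $Q$ with*
$$D(Q,P)\le\frac{1+10B\log L}{L}\,n.$$
*In particular, for $B\ge1$ and $0<\varepsilon\le1/2$, a $K$-local network achieves $D(Q,P)\le\varepsilon n$ with*
$$\log K=O\big((B/\varepsilon)^2\log^3(B/\varepsilon)\big). \tag{2}$$

*Proof.* For the random network of Theorem 1,
$$\mathbb E\,D(Q,P)=-\mathbb E\,H(Q)-\mathbb E\log P(y)\le-H(P)+\frac nL-\mathbb E\log P(x)+B\,\mathbb E|x-y|.$$
The first and third terms cancel, and some realisation of $Q$ is at least as good as the average. For (2), take $L$ of order $(B/\varepsilon)\log(B/\varepsilon)$. ∎

For Boltzmann machines the condition on the strength can be weakened.

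**Corollary 1.** *For every $W$ and $\varepsilon>0$ there is a $K$ with the following property. Every machine (1) with $\frac1n\sum_v\sum_uw_{uv}\le W$, and with arbitrary biases, has a $K$-local approximation with $D(Q,P)\le\varepsilon n$.*

*Proof.* Fix $0<\delta\le1/2$. Let $S$ contain the at most $\delta n$ units with $\sum_uw_{uv}>W/\delta$. Add to $S$ all other units with $|b_v|>W/\delta+\log(1/\delta)$. Each added unit takes its less likely value with probability at most $\delta$. So the most probable value $a$ of $x_S$ satisfies
$$-\log P(a)\le H(x_S)\le(\delta+h(\delta))n.$$
The conditional $P(\cdot\mid a)$ has strength at most $2W/\delta+\log(1/\delta)$. Approximate it by Theorem 2, and fix $x_S=a$ in $Q$. This adds $-\log P(a)$ to the divergence, and $\delta$ is arbitrary. ∎

## 3 REMOVING AUXILIARY VARIABLES

It is easier to construct an approximation as a local function of independent noise. We first show that the noise can be eliminated afterwards.

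Let $C_1,\dots,C_n$ be independent and uniform on $\{1,\dots,m\}$. A *scheme* consists of:

- a layer $\ell(v)\in\{1,\dots,L\}$ for each variable $v$;
- a set $J_v$ of *inputs*, all in layers before $\ell(v)$;
- a Boolean function $y_v=y_v(C_v,C_{J_v})$.

We write $q_v(C_{J_v})=\Pr(y_v=1\mid C_{J_v})$.

**Lemma 1.** *Consider a scheme with at most $k\ge2$ inputs per variable. There is a random $k^L$-local network $Q$ such that $\mathbb EQ$ is the law of $y$ and $\mathbb E\,H(Q)=\sum_v\mathbb E\,h(q_v)$.*

*Proof.* Draw independent uniform numbers $R_v\in[0,1]$. Given a configuration $x$, define values $\hat C_v$ layer by layer. Let $R_v$ select a uniform element $\hat C_v$ of the set
$$\{j:\ y_v(j,\hat C_{J_v})=x_v\},$$
and put $\hat C_v=1$ if this set is empty.

For fixed $R$, the value $\hat C_{J_v}$ depends on $x$ only through the variables reached from $v$ by repeatedly following inputs. Take these variables as the parents of $v$, and let $x_v=1$ with probability $q_v(\hat C_{J_v})$. This defines a network $Q_R$ with $|A_v|\le1+k+\dots+k^{L-1}\le k^L$.

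Now draw $R$ and then $x\sim Q_R$. Reveal the pairs $(x_v,R_v)$ in order of layers. Given the earlier pairs, $x_v$ selects one of the two preimages of $y_v(\cdot,\hat C_{J_v})$ with probability proportional to its size. The independent number $R_v$ then selects a uniform point of that preimage. Thus $\hat C_v$ is uniform and independent of the earlier pairs, and $(\hat C,x)$ has the law of $(C,y)$.

Finally, the chain rule gives $H(Q_R)=\sum_v\mathbb E_{Q_R}h(q_v(\hat C_{J_v}))$. Average over $R$. ∎

## 4 DECOMPOSING THE TARGET

In this section we prove Theorem 1. We sample the target one variable at a time, and show that each variable depends mostly on boundedly many of the random numbers used.

Three known ideas enter:

- conditioning on a random subset reduces covariances (Montanari, 2008; Jain et al., 2019);
- covariances control the influences in a monotone sequential sampler (Graham and Grimmett, 2006);
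- a function of small total influence is close to a function of few coordinates (Friedgut, 1998).

Random layers also occur in the analysis of masked diffusions (Lavenant and Zanella, 2025). There the divergence is $D(P,Q)$, and a variable may depend on all earlier layers.

Put
$$m=2L^2,\qquad k=L^3(9m)^L\le L^{6L}.$$
Let $\tilde P$ be the law obtained from a sample of $P$ by flipping each bit independently with probability $1/L$. The joint law of the original and flipped samples is a product of attractive factors, so $\tilde P$ is attractive by (A1). Moreover $H(\tilde P)\ge H(P)$. Under $\tilde P$, the conditional probability of one variable given any others lies in $[1/L,1-1/L]$. In the rest of this section, $x$ has law $\tilde P$.

### 4.1 RANDOM LAYERS

Choose the layers $\ell(v)$ independently and uniformly. Order the variables by layer, breaking ties by index, and denote this order by $\prec$. Let $S_l=\{v:\ell(v)<l\}$, and let $a$ be the value of $x$ on the first layer. For $u\preceq v$ outside the first layer, define
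$$\gamma_{uv}=2\,\mathbb E\big[\operatorname{Cov}(x_u,x_v\mid x_{S_{\ell(u)}})\ \big|\ \ell,a\big].$$
These numbers are nonnegative by (A2). Let $\Gamma_v$ be the sum of $\gamma_{uv}$ over $u\preceq v$. Let $\Gamma'_v$ be the sum over those $u\prec v$ that lie in the layer of $v$. Write $\eta=\sum_{j<L}1/j\le1+\log L$.

**Lemma 2.** *On average over $\ell$ and $a$,*
$$\mathbb E\sum_v\Gamma_v\le\frac{\eta n}{2},\qquad\mathbb E\sum_v\Gamma'_v\le\frac{\eta n}{2L}.$$

*Proof.* Fix $l\ge2$, and put $S=S_l$, $t=(l-1)/L$ and $r=L-l+1$. Estimate $M=\sum_vx_v$ by
$$\frac n2+\frac1t\sum_{v\in S}\Big(x_v-\frac12\Big).$$
For each fixed $x$, this estimator is unbiased over the choice of $S$ and has variance $n(1-t)/(4t)$. The conditional mean is the best estimator, so
$$\mathbb E\sum_{u,v\notin S}\operatorname{Cov}(x_u,x_v\mid x_S)=\mathbb E\operatorname{Var}(M\mid x_S)\le\frac{nr}{4(l-1)}.$$

All terms on the left are nonnegative. Given $S$, each remaining variable lies in layer $l$ independently with probability $1/r$. The variables $u$ in layer $l$ therefore contribute at most $n/(2(l-1))$ to $\mathbb E\sum_v\Gamma_v$, and at most $n/(4r(l-1))$ to $\mathbb E\sum_v\Gamma'_v$. Sum over $l$, using
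$$\frac1{r(l-1)}=\frac1L\Big(\frac1r+\frac1{l-1}\Big).\qquad∎$$

### 4.2 INFLUENCES

In this subsection and the next, $\ell$ and $a$ are fixed. Generate the remaining variables in order, from independent uniform numbers $U_v\in[0,1]$, by
$$x_v=\mathbf 1\{U_v\le p_v\},\qquad p_v=\tilde P(x_v=1\mid x_{\prec v}).$$
Let $I_{uv}$ be the probability that $x_v$ changes when $U_u$ alone is resampled.

**Lemma 3.** *For $u\preceq v$ we have $I_{uv}\le\gamma_{uv}$.*

*Proof.* Given the numbers before $u$, resampling changes $x_u$ with probability $2p_u(1-p_u)$. Continue the sampler from $x_u=1$ and from $x_u=0$, with the same later numbers. By (A3) the two results are ordered. They therefore differ at $v$ with probability
$$\tilde P(x_v=1\mid x_{\prec u},x_u=1)-\tilde P(x_v=1\mid x_{\prec u},x_u=0)=\frac{\operatorname{Cov}(x_u,x_v\mid x_{\prec u})}{p_u(1-p_u)}.$$
Thus $I_{uv}=2\,\mathbb E\operatorname{Cov}(x_u,x_v\mid x_{\prec u})$.

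Now apply the law of total covariance, conditionally on $x_{S_{\ell(u)}}$. Its second term is the covariance of $\mathbb E[x_u\mid x_{\prec u}]$ and $\mathbb E[x_v\mid x_{\prec u}]$, which is nonnegative by (A2) and (A3). Hence $I_{uv}\le\gamma_{uv}$. ∎

### 4.3 SELECTING THE INPUTS

Put $C_u=\lceil mU_u\rceil$, which we call the *cell* of $U_u$. Among the variables in layers $2,\dots,\ell(v)-1$, let $J_v$ consist of the $k$ with the largest $\gamma_{uv}$. If there are fewer than $k$, take them all. Let $q^\circ_v=\mathbb E[p_v\mid C_{J_v}]$.

**Lemma 4.** $\ \mathbb E|p_v-q^\circ_v|\le6\Gamma_v/L+2\Gamma'_v$.

*Proof.* We may assume that $\Gamma_v\le L$, since otherwise the claim is trivial. Let $\phi=\mathbb E[x_v\mid C]$ and $z=\mathbb E[x_v\mid C_v,C_{J_v}]$.

We first bound the effect of discretisation. With all other numbers fixed, $x_v$ is either constant in $U_u$ or has a single jump at $p_u$. In the second case, full resampling changes $x_v$ with probability $2p_u(1-p_u)\ge1/L$. Resampling within the cell changes it with probability at most $1/(2m)$. The Efron-Stein inequality, applied given $C$, yields
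$$\mathbb E(x_v-\phi)^2\le\frac12\sum_u\frac L{2m}I_{uv}\le\frac{\Gamma_v}{8L}. \tag{3}$$

Next, let $\phi=\sum_S\phi_S$ be the orthogonal (Hoeffding) decomposition in the variables $C_u$, $u\preceq v$. Put
$$\Delta_u=\sum_{S\ni u}\phi_S=\phi-\mathbb E_u\phi,$$
where $\mathbb E_u$ averages over coordinate $u$. Then $|\Delta_u|\le1$. By Jensen's inequality,
$$\|\Delta_u\|_2^2\le\|\Delta_u\|_1\le\mathbb E|x_v-\mathbb E_ux_v|=I_{uv}\le\gamma_{uv}.$$

We use the following hypercontractive inequality (O'Donnell, 2014, chapter 10). If $g$ is a function of independent uniform $m$-valued variables, and $g_S=0$ for $|S|>L$, then $\|g\|_4\le(9m)^{L/4}\|g\|_2$. By Hölder's inequality, it implies
$$\sum_{S\ni u,\ |S|\le L}\|\phi_S\|_2^2\le(9m)^{L/2}\|\Delta_u\|_{4/3}^2\le(9m)^{L/2}\gamma_{uv}^{3/2}. \tag{4}$$

The quantity $\mathbb E(\phi-z)^2$ is the total weight $\|\phi_S\|_2^2$ of the sets $S\not\subset J_v\cup\{v\}$. These sets are of three kinds.

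1. Sets with $|S|>L$ have total weight at most $\frac1L\sum_u\|\Delta_u\|_2^2\le\Gamma_v/L$.
2. Sets containing another variable of the layer of $v$ have total weight at most $\Gamma'_v$.
3. Every other set has $|S|\le L$ and contains an unselected $u$ from an earlier layer. Such a $u$ has $\gamma_{uv}\le\Gamma_v/k\le L/k$. By (4), the total weight is at most $(9m)^{L/2}(L/k)^{1/2}\Gamma_v=\Gamma_v/L$.

Together with (3), this gives $\mathbb E(x_v-z)^2\le3\Gamma_v/L+\Gamma'_v$.

Finally, $\mathbb E[x_v-z\mid U_{\prec v}]=p_v-q_v^\circ$. Since $x_v$ is binary and $z$ is a conditional mean of $x_v$,
$$\mathbb E|p_v-q^\circ_v|\le\mathbb E|x_v-z|=2\,\mathbb E(x_v-z)^2.\qquad∎$$

### 4.4 THE APPROXIMATION

Round $q_v^\circ$ towards $1/2$ to a multiple $q_v$ of $1/m$. Define a scheme by $y_v=a_v$ in the first layer, and by
$$y_v=\mathbf 1\{C_v\le mq_v\}=\mathbf 1\{U_v\le q_v\}$$
in the other layers. Let $Q$ be the random network of Lemma 1, where now $\ell$ and $a$ are random as well. It is $L^{6L^2}$-local.

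By the direction of rounding and the concavity of $h$,
$$\mathbb E\,h(q_v)\ge\mathbb E\,h(q_v^\circ)\ge\mathbb E\,h(p_v).$$
The first layer has $n/L$ variables on average. The chain rule therefore gives
$$\mathbb E\,H(Q)\ge\mathbb E\,H(\tilde P(\cdot\mid a))\ge H(\tilde P)-\frac nL\ge H(P)-\frac nL.$$

The variables $x_v$ and $y_v$ use the same $U_v$, so they differ with probability $\mathbb E|p_v-q_v|$. By Lemmas 2 and 4,
$$\mathbb E|x-y|\le\frac{4\eta n}L+\frac nm.$$
Passing from $\tilde P$ back to $P$ adds $n/L$. For $L\ge3$ the total is at most $10n\log L/L$. This proves Theorem 1. ∎

## 5 FINDING THE STRUCTURE

The construction above uses conditional probabilities of the target, which we cannot compute. Once a good scheme is known to exist, however, one can be found by concave maximisation. A related relaxation, with a search over low-degree functions, is used by Liu and Yin (2026).

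**Theorem 3.** *Fix $B\ge1$ and $0<\varepsilon\le1/2$. There is a randomised algorithm that, given an oracle for the function $f$ of an attractive target of strength at most $B$, returns the graph and tables of a $K$-local network with $\mathbb E\,D(Q,P)\le\varepsilon n$. Here $K$ satisfies (2). The number of oracle calls and arithmetic operations is polynomial in $n$, with a degree that depends on $B$ and $\varepsilon$.*

*Proof.* Take the least $L\ge3$ with $(1+10B\log L)/L\le\varepsilon/4$, and take $m$ and $k$ as in section 4. Draw random layers. Let $\mathcal Y$ be the set of schemes with these layers and at most $k$ inputs per variable.

*The objective.* Put $e(j)=m[h(j/m)-h((j-1)/m)]$, and define
$$W(y)=\mathbb E\Big[f(y)+\sum_ve(C_v)\,y_v\Big].$$
Since $e$ is decreasing,
$$\mathbb E[e(C_v)y_v\mid C_{J_v}]\le h(q_v),$$
with equality when $y_v=\mathbf 1\{C_v\le mq_v\}$. So Lemma 1 turns any scheme $y$ into a network with
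$$\mathbb E\,D(Q,P)\le\log Z-W(y). \tag{5}$$
For the schemes of section 4.4, this is an equality. Hence, on average over the layers,
$$\max_{\mathcal Y}W\ge\log Z-\varepsilon n/4.$$

*A smooth relaxation.* Let $\hat f$ be the Lovász extension of $f$ (Lovász, 1983). It is a minimum of affine functions on $\mathbb R^n$ whose slopes are increments of $f$. For $z\in[0,1]^n$ it satisfies
$$\hat f(z)=\int_0^1f(\mathbf 1\{z>t\})\,dt.$$
With $s=\varepsilon/(2B^2)$, put
$$F(z)=\max_{z'}\Big\{\hat f(z')-\frac{\|z'-z\|_2^2}{2s}\Big\}.$$
Then $F$ is concave and $\hat f\le F\le\hat f+\varepsilon n/4$. Its gradient is $(1/s)$-Lipschitz and has entries in $[-B,B]$. The gradient can be found to any fixed accuracy in polynomial time, by the subgradient method for the strongly concave problem that defines $F$.

We maximise
$$\Psi(z)=\mathbb E\Big[F(z(C))+\sum_ve(C_v)z_v(C)\Big]$$
over the convex hull of $\mathcal Y$. This hull has squared diameter at most $n$ in $L^2$.

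*The iteration.* We use Frank-Wolfe steps (see Jaggi, 2013), starting from any scheme:
$$z^{t+1}=(1-\alpha_t)z^t+\alpha_ty^t,\qquad\alpha_t=\frac2{t+2}.$$
Here $y^t\in\mathcal Y$ should maximise $\sum_v\mathbb E[g_vy_v]$, where $g_v=(\nabla F(z^t(C)))_v+e(C_v)$.

This problem separates over $v$. Consider each of the at most $(n+1)^k$ possible input sets $J$, and each value $c$ of $(C_v,C_J)$. Estimate $\mathbb E[g_v\mathbf 1\{(C_v,C_J)=c\}]$ by sampling. Put a 1 in the table wherever the estimate is positive, and keep the best $J$. The $g_v$ are bounded independently of $n$. By Hoeffding's inequality and a union bound, polynomially many samples make the expected error of this step at most $\varepsilon n/4$.

Let $G_t$ be the expected gap between $\max\Psi$ and $\Psi(z^t)$. Concavity and smoothness give
$$G_{t+1}\le(1-\alpha_t)G_t+\alpha_t\frac{\varepsilon n}4+\alpha_t^2\frac n{2s}.$$
By induction, $G_T\le\varepsilon n/4+2n/(s(T+2))$ for $T\ge1$. For $T=\lceil16B^2/\varepsilon^2\rceil$ this is at most $\varepsilon n/2$.

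*Rounding.* Draw a single uniform $\tau\in[0,1]$, and set $y_v=\mathbf 1\{z_v^T>\tau\}$. This is a scheme with at most $Tk$ inputs per variable. Averaged over $\tau$, its value $W(y)$ is at least $\Psi(z^T)-\varepsilon n/4$. The losses add up to $\varepsilon n$, so (5) gives the stated error. The network is $(Tk)^L$-local, which satisfies (2), and each of its tables has bounded size. ∎

The directed mean field equations of Wiegerinck (2000) can be started from this network. They keep its structure and cannot increase the divergence.

## 6 MARGINALS

An error of $\varepsilon n$ does not by itself make marginals accurate. At a phase transition, $Q$ may select one of two phases. For attractive targets, this can happen only for exceptional values of a common bias.

Let $P$ be positive and attractive, and let $P_t(x)\propto P(x)e^{t\sum_vx_v}$. Write $M(t)$ for the mean of $\sum_vx_v$ under $P_t$.

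**Proposition 1.** *If $D(Q,P_t)\le\varepsilon n$, then*
$$\frac1n\sum_v|Q(x_v=1)-P_t(x_v=1)|\le\sqrt\varepsilon+\frac{M(t+\sqrt\varepsilon)-M(t-\sqrt\varepsilon)}n.$$
*The average of the right-hand side over $t\in[0,1]$ is at most $3\sqrt\varepsilon$.*

*Proof.* Put $s=\sqrt\varepsilon$, and let $\sigma_v$ be the sign of the $v$th error. Let $P'\propto P_te^{s\sigma\cdot x}$. The Gibbs variational inequality and the convexity of the log-normaliser give
$$s\,\mathbb E_Q[\sigma\cdot x]\le D(Q,P_t)+\log\mathbb E_{P_t}e^{s\sigma\cdot x}\le\varepsilon n+s\,\mathbb E_{P'}[\sigma\cdot x].$$
By (A2), marginals increase with the biases. Both $P'(x_v=1)$ and $P_t(x_v=1)$ therefore lie between the corresponding marginals of $P_{t-s}$ and $P_{t+s}$. Subtracting $s\,\mathbb E_{P_t}[\sigma\cdot x]$ gives the first claim. The second holds because $M$ is increasing with values in $[0,n]$. ∎

## 7 LOWER BOUNDS

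### 7.1 JUNCTION TREES

A standard separator argument shows that junction trees cannot replace local networks in Theorem 2.

**Proposition 2.** *Let $P$ be the machine (1) with zero biases and unit weights on a family of 3-regular expanders. There is a $c>0$ such that, for large $n$, every $Q$ represented by a junction tree with clusters of at most $cn$ variables has $D(Q,P)\ge cn$.*

*Proof.* Some cluster separates the other variables into two sets, each of size at most $2n/3$, that are conditionally independent under $Q$. If $c$ is small, expansion gives $\Omega(n)$ edges between these sets. Since degrees are bounded, these edges contain an induced matching of size $\Omega(n)$.

Condition on all variables outside the matching. Then $P$ is a product over the matched pairs, so the conditional divergence is at least the sum of the divergences of the pairs. The two ends of a pair are independent under $Q$. Under $P$ they have one of finitely many dependent laws. Each pair therefore contributes at least a positive constant. ∎

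### 7.2 NON-ATTRACTIVE TARGETS

Without attractiveness, even very large ancestral sets do not suffice. The example is an error-correcting code, in the spirit of the sampling lower bounds of Lovett and Viola (2012).

**Theorem 4.** *For all large even $n$ there is a positive Markov field, with cluster sizes, degrees and log-potentials bounded by absolute constants, such that $D(Q,P)\ge n/5$ for every $K$-local $Q$ with $K\le n/\log^2n$.*

*Proof.* Expander codes (Sipser and Spielman, 1996) provide a constant $\alpha>0$ and $n/2$ parity checks of bounded degrees with the following property. The number $V(x)$ of violated checks satisfies $V(x)\ge|x|$ whenever $|x|\le\alpha n$. Decrease $\alpha$ so that $\alpha\le1/2$ and $h(\alpha)\le(\log2)/10$. Take $f=-8V/\alpha$. Then $\log Z\ge(n/2)\log2$.

Call a variable a *hub* if it belongs to more than $10K$ of the sets $A_v$. There are at most $n/10$ hubs, and every ancestor of a hub is a hub. Conditioning $Q$ on the hubs therefore gives a network $Q'$ in which they are constants. We claim that
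$$\mathbb E_{Q'}f+H(Q')\le(n/10)\log2. \tag{6}$$
Adding the entropy of the hubs then gives $D(Q,P)\ge0.3\,n\log2\ge n/5$.

If $\mathbb E_{Q'}V\ge\alpha n/8$, the left side of (6) is negative. Suppose that $\mathbb E_{Q'}V<\alpha n/8$. Generate $x^0\sim Q'$ from independent uniform numbers, one for each non-hub. Replace each number by a fresh one at an independent uniform time in $\{1,\dots,T\}$, where $T=\lceil4K/\alpha\rceil$. This gives samples $x^0,\dots,x^T$ of $Q'$, with $x^0$ and $x^T$ independent. Moreover,
$$\mathbb E|x^t-x^{t-1}|\le nK/T\le\alpha n/4.$$

Both $V(x^t)$ and $|x^t-x^{t-1}|$ are sums of at most $n$ indicators. The random choices belonging to one non-hub affect $O(K)$ of these indicators. If each independent input is read by at most $r$ indicators, such a sum exceeds its mean by $\delta n$ with probability at most $e^{-2\delta^2n/r}$ (Gavinsky et al., 2015). So with probability $1-o(1)$, for all $t$,
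$$V(x^t)\le\alpha n/4,\qquad|x^t-x^{t-1}|\le\alpha n/2.$$

On this event we have $|x^t-x^0|\le\alpha n/2$ for all $t$. Indeed, the bound at time $t-1$ gives $|x^t-x^0|\le\alpha n$, and then
$$|x^t-x^0|\le V(x^t\oplus x^0)\le V(x^t)+V(x^0)\le\alpha n/2.$$
Hence $\mathbb E|x^T-x^0|\le\alpha n$ for large $n$. The marginals $\mu_v$ of $Q'$ then satisfy
$$\sum_v\min(\mu_v,1-\mu_v)\le\sum_v2\mu_v(1-\mu_v)\le\alpha n.$$
So $H(Q')\le nh(\alpha)$, and (6) follows since $f\le0$. ∎

### 7.3 THE NUMBER OF ANCESTORS

Finally, we show that the exponential in (2) cannot be avoided.

**Theorem 5.** *There is an absolute constant $c$ with the following property. For every sufficiently large $K$, there are attractive targets of strength at most 1, with arbitrarily large $n$, such that every $K$-local $Q$ has $D(Q,P)\ge n/(\log K)^c$.*

*Proof.* Put $d=\lceil2\log_2K\rceil$, and let
$$p=\tfrac12-\tfrac1d,\qquad\rho=1-d^{-2},\qquad\lambda=d^{-100}.$$
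Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

*The target.* The variables are the $n$ edges of a 3-regular graph whose girth is sufficiently large in terms of $d$. An edge is open if $x_v=1$. Let $\mu$ be the product measure with parameter $p$, and define
$$g(x)=\sum_{\text{open components }\mathcal C}\rho^{|\mathcal C|},\qquad P(x)\propto\mu(x)e^{\lambda g(x)},$$
where $|\mathcal C|$ counts vertices. Opening an edge between components of sizes $i$ and $j$ changes $g$ by $(1-\rho^i)(1-\rho^j)-1$. Opening an edge inside a component leaves $g$ unchanged. So $\partial_vg$ is increasing with values in $[-1,0]$, and $P$ is attractive with strength at most 1.

Call two edges *linked* if they share an endpoint or are joined by an open path. Let $N_v$ be the number of edges linked to $v$, including $v$. When we explore from $v$, we start with four edges, and each open edge adds at most two more. Hoeffding's inequality gives $\mu(N_v>s)=O(e^{-\Omega(s/d^2)})$. Hence
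$$\mathbb E_\mu N_v^j=O(d^{2j})\qquad(j\le3). \tag{7}$$

Fix a $K$-local $Q$. Let $g=\sum_Sg_S$ be the orthogonal decomposition under $\mu$, and put $\omega(S)=\mathbb E_\mu g_S^2$. Call $S$ *uncovered* if it is contained in no $A_v$.

*Step 1: the uncovered sets have weight $\Omega(d^{-22}n)$.* Write $\partial_T$ for the mixed difference in the variables of $T$. Then
$$\sum_{S\supset T}\omega(S)=(p(1-p))^{|T|}\,\mathbb E_\mu(\partial_Tg)^2. \tag{8}$$
For $1\le|T|\le4$, the difference $\partial_Tg$ is bounded. It vanishes unless $T$ lies in a single component once its edges are opened. This event has $p^{-|T|}$ times the probability that $T$ is already open and in a single component. Summing (8) over $T$ and using (7) gives
$$\sum_S|S|^4\omega(S)=O(d^6n). \tag{9}$$

There are $n2^{d+1}$ pairs of edges $u,v$ joined by a path of $d$ further edges. On the infinite 3-regular tree, such a pair has
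$$\partial_u\partial_vg=\mathbf 1\{\text{the path is open}\}\,(1-\rho^i)(1-\rho^j)\rho^{l}.$$
Here $i,j\ge1$ are the sizes of the two outer components, and $l$ is the size of the middle one. Given that the path is open, the mean of $l$ is $(d+1)(1+p/(1-2p))\le d^2$. By Jensen's inequality,
$$\mathbb E_\mu(\partial_u\partial_vg)^2\ge p^dd^{-8}\rho^{2d^2}=\Omega(2^{-d}d^{-8}).$$
By the tail bound on $N_v$, the same order of lower bound holds in our graph when its girth is large.

At most $nK^2\le n2^d$ pairs are covered, so at least $n2^d$ of these pairs are uncovered. Summing (8) over them gives
$$\sum_{S\text{ uncovered}}|S|^2\omega(S)=\Omega(d^{-8}n).$$
With (9) and the Cauchy-Schwarz inequality,
$$\sum_{S\text{ uncovered}}\omega(S)=\Omega(d^{-22}n). \tag{10}$$

*Step 2: stability.* Number the variables in a topological order of $Q$, and put $a_v(x)=\mathbb E_\mu[\partial_vg\mid x_{<v}]$. Let $Q'$ be any distribution, with conditionals $q_v=Q'(x_v=1\mid x_{<v})$. Couple $x\sim Q'$ with $\xi\sim\mu$ by
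$$x_v=\mathbf 1\{U_v\le q_v\},\qquad\xi_v=\mathbf 1\{U_v\le p\}.$$
We claim that
$$\sum_v\mathbb E(q_v-p)^2\le\lambda^2n\quad\Longrightarrow\quad\sum_v\mathbb E|a_v(x)-a_v(\xi)|=O(d^2\lambda^{1/2}n). \tag{11}$$

Let $\xi'$ be an independent sample of $\mu$, and put $\xi^v=(\xi_{<v},\xi'_{\ge v})$. Replacing $\xi_{<v}$ by $x_{<v}$ changes $\partial_vg(\xi^v)$ only if some $u$ with $x_u\ne\xi_u$ is linked to $v$ in $\xi^v$. Let $\Lambda_u$ be the number of $v$ that are linked to $u$ in $\xi^v$. The sum in (11) is then at most $\mathbb E\sum_u\mathbf 1\{x_u\ne\xi_u\}\Lambda_u$.

Two configurations $\xi^v$ and $\xi^{v'}$ share some coordinates and are independent on the others. Being linked is an increasing event. So (A2), applied given the shared coordinates, shows that two such events are at least as likely to occur together in a single configuration as in $\xi^v$ and $\xi^{v'}$ respectively. Hence $\mathbb E\Lambda_u^2\le\mathbb E_\mu N_u^2=O(d^4)$. The hypothesis of (11) gives $\mathbb E|x-\xi|\le\lambda n$, and the Cauchy-Schwarz inequality proves the claim.

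*Step 3: comparison.* Let $\mathrm{kl}$ denote the binary divergence. Telescoping $\mathbb E_\mu[g\mid x_{\le v}]$ shows that $D(Q',P)$ equals a constant minus
$$\Phi(Q')=\sum_v\mathbb E\big[\lambda(q_v-p)a_v(x)-\mathrm{kl}(q_v,p)\big].$$
Define $Q^*$ by $q_v=p+\lambda p(1-p)a_v(x)$. A Taylor expansion and (11) give
$$\Phi(Q^*)\ge\frac{\lambda^2p(1-p)}2\sum_v\mathbb E\,a_v(\xi)^2-O(d\lambda^{9/4}n). \tag{12}$$

For the local network $Q$, put $\bar a_v=\mathbb E[a_v(\xi)\mid\xi_{A_v\setminus v}]$. We show that
$$\Phi(Q)\le\frac{\lambda^2p(1-p)}2\sum_v\mathbb E\,\bar a_v^2+O(d\lambda^{9/4}n). \tag{13}$$
This is trivial if $\Phi(Q)\le0$. Otherwise, the inequality $\mathrm{kl}(q,p)\ge2(q-p)^2$ and the bound $|a_v|\le1$ give the hypothesis of (11). By the Cauchy-Schwarz inequality, replacing $a_v(x)$ by $a_v(\xi)$ changes $\Phi(Q)$ by $O(d\lambda^{9/4}n)$.

Since $q_v$ is a function of the numbers $U_u$ with $u\in A_v\setminus v$, we may then replace $a_v(\xi)$ by $\bar a_v$ without changing the expectation. For any $q$ and any $|\bar a|\le1$,
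$$\lambda(q-p)\bar a-\mathrm{kl}(q,p)\le\log\mathbb E\,e^{\lambda\bar a(\xi_v-p)}=\tfrac12\lambda^2p(1-p)\bar a^2+O(\lambda^3).$$
This proves (13).

Finally, $p(1-p)\,\mathbb E[a_v(\xi)^2-\bar a_v^2]$ is the weight of the sets $S\not\subset A_v$ whose last element is $v$. Summed over $v$, it includes every uncovered set. By (10), (12) and (13),
$$D(Q,P)\ge\Phi(Q^*)-\Phi(Q)\ge\lambda^2n\big(\Omega(d^{-22})-O(d^{-24})\big)=\Omega(d^{-222}n).\qquad∎$$

## 8 DISCUSSION

For attractive binary targets of bounded strength, there is a tractable family whose error per variable can be made arbitrarily small, uniformly in the size and graph of the model. The family is directed. Its cost is governed by the number of ancestors of a node, which can be bounded even when the treewidth is proportional to $n$. The proof also gives a rule for the structure: order the variables in random layers, fix the first layer, give each variable the earlier variables with the largest conditional covariances as inputs, and take the ancestors of those inputs as parents too.

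Let $\varepsilon(K)$ be the worst error per variable of the best $K$-local network, over attractive targets of strength at most 1. Theorems 2 and 5 give
$$(\log K)^{-c}\le\varepsilon(K)\le(\log K)^{-1/2+o(1)}.$$
The decay is thus polynomial in $1/\log K$, but we have not determined the exponent. The constants are far too large for the algorithm to be practical as it stands. The guarantees concern error per variable, and do not make $Q$ close to $P$ in total variation.

Two further questions remain open. Theorem 1 needs no bound on the strength, and we do not know whether Theorem 2 does. Also, the target in Theorem 5 has interactions of high order, so attractive Boltzmann machines might need only polynomially many ancestors in $1/\varepsilon$.
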